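# Off-grid DOA estimation by OMP at a dynamic range quadratic in the number of antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a power ratio between sources (dynamic range) unmodified Orthogonal Matching Pursuit (OMP) tolerates in Direction Of Arrival (DOA) estimation when the array can be designed freely. Sources are separated but otherwise arbitrary over the full azimuth. Each must be detected and reconstructed with an error no larger than the weakest admissible amplitude. For a fixed number of sources and a fixed separation, we construct planar arrays of $L$ antennas, at least half a wavelength apart, on which OMP with a fine grid tolerates a dynamic range of order $L^2$. The aperture is polynomial in $L$, and the separation enters the dynamic range only through a logarithm. Conversely, with a fine grid or gridless search, no array with this spacing and without grating lobes exceeds the order $L^2$ for two or more sources. Under the same hypotheses, circular arrays are limited to order $L$.

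*Keywords:* Direction of arrival, Orthogonal Matching Pursuit, Dynamic range, Array configuration

## 1. Introduction

OMP [2] is an inexpensive way to estimate directions of arrival from one snapshot. For noiseless sources on a sufficiently incoherent grid, it succeeds whatever their powers are [3]. Off the grid, strong sources bias one another's estimates and are cancelled imperfectly. What remains of them can mask a weak source.

Emadi, Miandji and Unger [1] examined how the dynamic range (DR) and the array configuration affect OMP. Their detection bound [1, Eq. (32)] is informative only if $\mu^2\,\mathrm{DR}<1$, where $\mu$ is the mutual coherence. In their simulations with ten antennas, errors are frequent once DR exceeds ten. The guarantee of Fannjiang and Liao [4] for band-excluded OMP needs a similar condition, with $\mu$ measured between separated directions. By the Welch bound [8], such conditions force $\mathrm{DR}<2L$ as soon as $2L$ directions must be distinguished.

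For uniform linear sampling, Han et al. [5] proved that gridless OMP succeeds when DR is at most of order $(L\Delta)^2$, where $\Delta$ is the separation in spatial frequency and a preconditioner is used. They also showed that dependence on DR is unavoidable in that setting. Refining earlier estimates, as in [5,6], is one remedy, but it changes the algorithm. Elvira et al. [7] showed that plain OMP is exact for certain kernels with a cusp at the origin, such as the one-dimensional Laplace kernel. Those kernels require infinite-dimensional observations, and no finite array has one.

We ask how far the dynamic range in [1] can be raised by array design alone, and prove two results.

- **Construction.** For at most $\tau$ sources with separation $\Delta$, a suitable planar array and a fine grid give a dynamic range of order $L^2/(\tau^4\log^2(2\tau/\Delta))$. The array realizes the cusp of [7] approximately, with finitely many equally weighted antennas.
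- **Lower bound on the error.** On every large array with half-wavelength minimum spacing and no grating lobes, fine-grid or gridless OMP makes an error of order at least $s_{\max}/L$ for some pair of sources.

For fixed $\tau\ge2$ and $\Delta$, the order $L^2$ is therefore optimal in this class, under the success criterion of Section 2. Neither proof uses the bounds of [1].

Section 2 defines the problem and Section 3 builds the array. Section 4 states the two theorems, Section 5 compares configurations, and Section 6 concludes. The theorems are proved in the appendices.

**Notations** – We write $j^2=-1$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. On $\mathbb C^L$ we use $\langle\mathbf f,\mathbf g\rangle=L^{-1}\sum_l\bar f_lg_l$. The coordinate vectors of the plane are $e_1,e_2$, and $u^\perp$ is $u$ rotated by $\pi/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

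## 2. Problem definition

Lengths are measured in units of $\lambda/2\pi$. An array $x_1,\dots,x_L\in\mathbb R^2$ is *spaced* if its antennas are at least $\pi$, that is, half a wavelength, apart. A direction is a unit vector $u=u(\theta)=(\cos\theta,\sin\theta)$. Its steering vector has entries $\mathbf a(u)_l=e^{jx_l\cdot u}$.

Fix $\tau\ge1$ and $0<\Delta\le1$. A *scene* consists of at most $\tau$ sources with $|u_i-u_{i'}|\ge\Delta$ for $i\ne i'$ and $s_{\min}\le|s_i|\le s_{\max}$. We observe

$$\mathbf y=\sum_i s_i\mathbf a(u_i)+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(0,\sigma^2\mathbf I).\tag{1}$$

As in [1], $\mathrm{DR}=(s_{\max}/s_{\min})^2$ and $\mathrm{SNR}=(s_{\min}/\sigma)^2$.

OMP searches a grid of $N$ equally spaced directions, and $N=\infty$ denotes the whole circle. Starting from $\mathbf r=\mathbf y$, it selects a grid direction $v$ maximizing $|\langle\mathbf a(v),\mathbf r\rangle|$, with ties broken arbitrarily. It then fits $\mathbf y$ by least squares on all selected steering vectors and lets $\mathbf r$ be the residual. It stops when the largest correlation is at most $s_{\min}/2$, so the number of sources need not be known.

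We measure errors by their peak beamformer output,

$$\|\mathbf f\|_*=\max_u|\langle\mathbf a(u),\mathbf f\rangle|.$$

For $0<E\le1$, OMP *resolves the scene with accuracy $E$* if it returns exactly one pair $(\hat u_i,\hat s_i)$ per source, and

$$|\hat u_i-u_i|\le\Delta/4,\qquad\|\hat s_i\mathbf a(\hat u_i)-s_i\mathbf a(u_i)\|_*^2\le E\,s_{\min}^2.\tag{2}$$

If $\hat u_i=u_i$, the second condition reads $|\hat s_i-s_i|^2\le Es_{\min}^2$. Thus $E$ is an off-grid counterpart of the user-defined relative error of [1].

## 3. Mutual coherence and the main lobe

Define the array factor and the coherence of separated directions by

$$K(\xi)=\frac1L\sum_le^{jx_l\cdot\xi},\qquad\mu(\Delta)=\max_{\Delta\le|\xi|\le2}|K(\xi)|.$$

Then $\langle\mathbf a(v),\mathbf a(u)\rangle=K(u-v)$.

The design rests on the following intuition. Near a smooth peak, moving by $t$ loses order $|t|^2$ in correlation but can gain order $|t|$ from another source's sidelobe, so the estimate moves. We make the loss and the gain follow the same power of $|t|$ down to a very small scale. A moderately small coherence then holds the estimate in place.

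Put

$$\varepsilon=2^{-14},\qquad\mu_0=\varepsilon/\tau,\qquad n=\lceil C_1\tau^2\log(2\tau/\Delta)\rceil,\qquad d=100n/\Delta,$$

where $C_1$ is a sufficiently large absolute constant. Let $Z=\{\xi:\Delta/4\le|\xi|\le2\}$.

### 3.1. Uniformly distributed subarray

The building block is a classical random array [9].

**Lemma 1.** *There is a spaced set $P\subset[-d/4,d/4]^2$ of $n$ points whose array factor $K_P$ has the following properties.*

1. *On $Z$, $|K_P|\le\mu_0$, and both partial derivatives have modulus at most $\mu_0d/4$.*
2. *If $\|\xi\|_\infty\ge\pi/d$ and $|\xi|\le2$, then $|K_P(\xi)|\le0.91$.*

**Proof.** Draw the points independently and uniformly. Two of them are closer than $\pi$ with probability at most $2\pi^3n^2/d^2<1/4$.

Consider the sample means of $g(p)e^{jp\cdot\xi}$ for the three weights $g(p)=1$, $4p_1/d$ and $4p_2/d$. Their deviations from their expectations are $d$-Lipschitz in $\xi$. Apply Hoeffding's inequality on a $\mu_0/(4d)$-net of the disc $|\xi|\le2$. All deviations are at most $\mu_0/2$ throughout the disc, except with probability at most

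$$12(17d/\mu_0)^2e^{-n\mu_0^2/64}.$$

This is below $1/2$ when $C_1$ is large.

For $g=1$ the expectation is $\operatorname{sinc}(d\xi_1/4)\operatorname{sinc}(d\xi_2/4)$, where $\operatorname{sinc}z=\sin z/z$. For the other weights, one factor is replaced by $-j\operatorname{sinc}'$. Both functions are bounded in modulus by $\min(1,2/|z|)$. On $Z$, all three expectations therefore have modulus at most $32\sqrt2/(d\Delta)\le\mu_0/2$, which gives the first property. The second follows from $|\operatorname{sinc}z|\le0.901$ for $|z|\ge\pi/4$. □

### 3.2. Array with outriggers

Take an integer $q\ge1$ and put $M=q^2$, $R=qd$. Write each $k\in\{1,\dots,M\}$ as $k=1+\alpha+q\alpha'$ with $0\le\alpha,\alpha'<q$. Define a core centre and an outrigger centre by

$$o_k=-d(\alpha,\alpha'),\qquad o_k'=o_k+R\Big(\frac Mk\Big)^2e(k),\tag{3}$$

where $e(k)=e_1$ for odd $k$ and $e(k)=e_2$ for even $k$. Place a translate of $P$ at each of these $2M$ centres. The array has $L=2nM$ antennas and diameter at most $4dq^5$. Its array factor is $K=K_PK_O$, where $K_O$ is the array factor of the centres.

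The array is spaced. An odd outrigger centre has first coordinate at least $d$, while core centres and even outrigger centres have first coordinate at most $0$. Two odd outrigger centres either lie in different rows, or have first coordinates at least $d$ apart, since both terms in (3) decrease with $k$ along a row. The even case is symmetric. Hence all centres are at least $d$ apart in the maximum norm, and different subarrays are at least $d/2$ apart.

**Lemma 2.** *Let $h(t)=\min\{1,\sqrt{R\|t\|_\infty}\}$. For this array:*

*(a) $|K|\le\mu_0$ on $Z$.*

*(b) $|K(\xi+t)-K(\xi)|\le4h(t)$ for all $\xi,t$. The bound improves to $4\mu_0h(t)$ if the segment from $\xi$ to $\xi+t$ lies in $Z$.*

*(c) $|K(t)|\le1-h(t)/128+1/M$ for $|t|\le2$.*

**Proof.** Part (a) follows from Lemma 1. Put $z=\sqrt{R\|t\|_\infty}$.

Part (b) is immediate if $z\ge1$, so let $z<1$. Since $|o_k\cdot t|\le2z^2$,

$$|K_O(\xi+t)-K_O(\xi)|\le2z^2+\frac1{2M}\sum_{k=1}^M\min\Big(2,\frac{z^2M^2}{k^2}\Big)\le2z^2+\sqrt2\,z.$$

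Here we used $\int_0^\infty\min(2,z^2/x^2)\,dx=2\sqrt2\,z$. The increment of $K_P$ is at most $d\|t\|_\infty/2\le z^2/2$. The increment of the product is thus at most $2.5z^2+\sqrt2z\le4z$. On $Z$, Lemma 1 supplies a factor $\mu_0$ in both terms of the product rule.

For (c), let $t\neq0$ and choose $e\in\{e_1,e_2\}$ with $|t\cdot e|=\|t\|_\infty$. First suppose $z^2\le2\pi$. At least $0.027Mz-1$ indices $k\le M$ satisfy

$$e(k)=e,\qquad0.302z\le k/M\le0.356z.$$

For each of them, the phase difference between $o_k$ and $o_k'$ has modulus $z^2M^2/k^2\in[5\pi/2,7\pi/2]$. That pair contributes modulus at most $\sqrt2$, rather than $2$, to $2MK_O(t)$. Consequently

$$|K_O(t)|\le1-(1-2^{-1/2})(0.027z-1/M)\le1-z/128+1/M.$$

Next suppose $z^2>2\pi$ and $\|t\|_\infty\le\pi/d$. The average over the core centres has modulus at most

$$\frac1{q\sin(d\|t\|_\infty/2)}\le\frac\pi{z^2}<\frac12,$$

so $|K_O(t)|\le3/4$. In the remaining case, $|K_P(t)|\le0.91$. □

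## 4. OMP performance guarantee and its limit

**Theorem 1.** *Let $\tau\ge1$, $0<\Delta\le1$, $0<E\le1$ and $q\ge1$. Use the spaced array of Section 3.2, with $L=2nq^2$ antennas, and a grid with $N\ge\pi dq^5$. If*

$$\mathrm{DR}\le c\,E\,(L/n)^2,\tag{4}$$

*then for every scene,*

$$\Pr\{\text{OMP resolves the scene with accuracy }E\}\ge1-N\exp(-c\,E\,L\,\mathrm{SNR}).\tag{5}$$

*Without noise, OMP resolves every such scene, and $N=\infty$ is allowed.*

The proof is in Appendix A. No randomness of the source phases or directions is assumed. The noise requirement is that $E\,L\,\mathrm{SNR}$ exceed a constant multiple of $\log N$, so the strong sources impose no additional cost in SNR.

For the converse, move the origin to the centroid of the array. This only multiplies each steering vector by a unimodular number. Put $D=\max_l|x_l|$. Call an antenna *exposed* if it lies on the boundary of an open disc of radius $\rho$ containing no antenna, where $\rho$ is an absolute constant fixed in Lemma 3. Let $m$ be the number of exposed antennas with $|x_l|\ge D/4$. A farthest antenna is exposed, so $m\ge1$.

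**Theorem 2.** *There are absolute constants $c>0$ and $L_0$ with the following property. Take any spaced array with $L\ge L_0$ and $\mu(1)\le0.9$, and let $N\ge DL^2$ or $N=\infty$. There is a noiseless scene with two sources, $|u_1-u_2|\ge1$, $|s_1|=s_{\max}$ and $|s_2|=s_{\max}/40$, in which the first direction $v$ selected by OMP satisfies*

$$\min_{\hat s\in\mathbb C}\|\hat s\,\mathbf a(v)-s_1\mathbf a(u_1)\|_*>c\,\frac{\sqrt m}{L}\,s_{\max}.\tag{6}$$

*Moreover, $v$ is farther than $1/4$ from every source other than $u_1$. Both conclusions persist if a third source of amplitude at most $c\sqrt m\,s_{\max}/L$ is added at $-u_1$.*

The proof is in Appendix B. The hypothesis $\mu(1)\le0.9$ is what we mean by the absence of grating lobes. It concerns only directions at least $60^\circ$ apart. Since OMP never discards a selected direction, later iterations cannot remove the error (6).

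## 5. Comparison of array configurations

Fix $\tau\ge2$, $\Delta$ and $E$. For a given array, let $\mathrm{DR}^*$ be the supremum of the values of DR at which gridless OMP resolves all noiseless scenes with accuracy $E$. Let $L_{\rm out}$ be the number of antennas with $|x_l|\ge D/2$.

**Corollary 1.** *Among spaced arrays with $\mu(1)\le0.9$, the following hold as $L\to\infty$, with $\tau\ge2$, $\Delta$ and $E$ fixed.*

1. *The largest $\mathrm{DR}^*$ attainable with between $L/4$ and $L$ antennas is $\Theta(L^2)$.*
2. *Every array of $L$ antennas has $\mathrm{DR}^*=O(L^2/\sqrt{L_{\rm out}})$.*
3. *A uniform circular array of $L$ antennas has $\mathrm{DR}^*=O(L)$.*

**Proof.** The scene of Theorem 2 is admissible once $\mathrm{DR}\ge1600$. Comparing (6) with (2) gives

$$\mathrm{DR}^*\le\max\{1600,\ CEL^2/m\}.$$

Together with Theorem 1 and Lemma 2(a), this proves the first statement. For a uniform circular array $m=L$, which proves the third.

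For the second, the $L_{\rm out}$ outer antennas occupy distinct cells of a square grid of side $2$. They therefore meet at least $\sqrt{L_{\rm out}}$ rows or that many columns, say rows. Select at least $c\sqrt{L_{\rm out}}$ of them whose ordinates differ pairwise by more than $2\rho$.

For each selected antenna $x$, slide a disc of radius $\rho$ in from infinity, with its centre on the horizontal line through $x$. Start on the side of the vertical axis that contains $x$. The first antenna $x'$ it touches is exposed. Its abscissa is at least that of $x$ in modulus, and its ordinate is within $\rho$ of that of $x$. Hence $|x'|\ge|x|-\rho\ge D/4$, because spacing forces $D\ge c\sqrt L$. Different $x$ give different $x'$, so $m\ge c\sqrt{L_{\rm out}}$. □

An array that keeps a fixed fraction of its antennas in the outer half of its aperture is thus limited to order $L^{3/2}$. To reach order $L^2$, it must have $L_{\rm out}=O(1)$. Within this class, the sparse periphery of (3) is necessary.

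The gain over coherence conditions can also be quantified. Fix $\tau$ and $E$, and take $\Delta=q^{-3}$ with $q$ large. Then $n=O(\log L)$ and $\Delta\le2/L$. The Welch bound for $2L$ equally spaced directions gives $\mu(\Delta)^2\ge1/(2L)$ for every array. A guarantee requiring $\mu(\Delta)^2\mathrm{DR}<1$ therefore stops at $2L$, whereas Theorem 1 reaches order $L^2/\log^2L$.

## 6. Conclusion

For a fixed number $\tau\ge2$ of sources, fixed separation and fixed accuracy, the best dynamic range of fine-grid OMP on spaced arrays without grating lobes has order $L^2$. It is attained by shaping the top of the main lobe, with only a constant bound required on the sidelobes.

The results are asymptotic and concern the ideal model (1). The constants are large, and the aperture and grid size in Theorem 1 grow as $L^{5/2}$. We do not claim that these, or the dependence on $\tau$ and $\Delta$, are optimal. The converse uses the reconstruction requirement in (2). Whether it holds for detection alone is left open.

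## Appendix A. Proof of Theorem 1

Let $\beta$ be the maximum of $|\langle\mathbf a(v),\mathbf w\rangle|$ over the grid. Put

$$\nu=s_{\max}/M+\beta,\qquad A=2^{11}.$$

We first assume $s_{\min}\ge100A\nu$ and argue deterministically. Every direction $u$ has a grid direction $u^\circ$ within distance $\pi/N\le1/(RM^2)$. Thus $|u-u^\circ|<\Delta/4$ and $h(u-u^\circ)\le1/M$.

We show by induction that the selected directions correspond to distinct sources $i\in I$ and satisfy

$$|\hat u_i-u_i|<\Delta/4,\qquad|s_i|\,h(\hat u_i-u_i)\le A\nu.\tag{A.1}$$

Suppose this holds so far. Let $U$ be the set of remaining sources and $S=\max_{i\in U}|s_i|$, with $S=0$ if $U$ is empty.

*The residual.* For $i\in I$, put $\mathbf g_i=s_i(\mathbf a(u_i)-\mathbf a(\hat u_i))$ and $\delta_i=\hat s_i-s_i$. Then

$$\mathbf r=\sum_{i\in U}s_i\mathbf a(u_i)+\sum_{i\in I}\big(\mathbf g_i-\delta_i\mathbf a(\hat u_i)\big)+\mathbf w.$$

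By Lemma 2(b), $\|\mathbf g_i\|_*\le4A\nu$, and $|\langle\mathbf a(v),\mathbf g_i\rangle|\le4\mu_0A\nu$ whenever $|v-u_i|\ge\Delta/2$.

Let $\delta=\max_{i\in I}|\delta_i|$. The equation $\langle\mathbf a(\hat u_i),\mathbf r\rangle=0$ at a maximizing index gives

$$\delta\le\varepsilon\delta+\varepsilon S+4A\nu(1+\varepsilon)+\beta.$$

Hence $\delta\le2\varepsilon S+5A\nu$, and

$$\|\mathbf g_i-\delta_i\mathbf a(\hat u_i)\|_*\le9A\nu+2\varepsilon S.\tag{A.2}$$

At directions at least $\Delta/2$ from $u_i$, the correlation of this vector is at most $\mu_0$ times the right-hand side.

*The next selection finds a new source.* Suppose $U\ne\emptyset$. Then $S\ge100A\nu$, and the right-hand side of (A.2) is at most $0.1S$. Every source, selected or not, contributes at most $\mu_0S$ at directions at least $\Delta/2$ from it.

The grid direction nearest to the strongest remaining source has correlation at least

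$$S(1-4/M)-\varepsilon S-\beta\ge0.9S,$$

so OMP does not stop. A grid direction at least $\Delta/2$ from all remaining sources has correlation at most $0.1S+\varepsilon S+\beta<0.9S$.

The next selection $v$ therefore satisfies $|v-u_i|<\Delta/2$ for some $i\in U$, and

$$|s_i|\,|K(u_i-v)|\ge0.9S-\varepsilon S-\beta\ge0.8S.$$

It follows that $|s_i|\ge S/2$ and, by Lemma 2(a), that $|v-u_i|<\Delta/4$.

*The selection is accurate.* Define the interference

$$f(u)=\langle\mathbf a(u),\mathbf r-s_i\mathbf a(u_i)-\mathbf w\rangle.$$

We have $|f(u_i)|\le\varepsilon S\le2\varepsilon|s_i|$. For $|u-u_i|\le\Delta/4$, apply Lemma 2(b) to the steering vectors in this expression, whose coefficients have modulus at most $S$. Bound the $\mathbf g$-terms separately at $u$ and at $u_i$. This gives

$$|f(u)-f(u_i)|\le8\varepsilon|s_i|\,h(u-u_i)+8\varepsilon A\nu.$$

Put $b=s_i+f(u_i)$. Since $|1-K(t)|\le4h(t)$, every grid direction $u$ within $\Delta/4$ of $u_i$ satisfies

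$$\big|\langle\mathbf a(u),\mathbf r\rangle-bK(u_i-u)\big|\le16\varepsilon|s_i|\,h(u-u_i)+8\varepsilon A\nu+\beta.\tag{A.3}$$

The correlation at $v$ is at least that at $u_i^\circ$. Apply (A.3) at both directions, with Lemma 2(c) at $v$ and $|K(u_i-u_i^\circ)|\ge1-4/M$. We obtain

$$\Big(\frac{|b|}{128}-16\varepsilon|s_i|\Big)h(v-u_i)\le\frac{5|b|+16\varepsilon|s_i|}{M}+2\beta+16\varepsilon A\nu\le8\nu.$$

The last step uses $|b|\le(1+2\varepsilon)|s_i|$ and $16\varepsilon A=2$. The bracket on the left is at least $|s_i|/256$. Hence $|s_i|h(v-u_i)\le A\nu$, which completes the induction.

*Termination.* When $U$ is empty, (A.2) bounds every reconstruction error by $9A\nu$. Every grid correlation is at most $9A\nu(1+\varepsilon)+\beta<s_{\min}/2$, so OMP stops.

*Probability.* Let $x=\sqrt E\,s_{\min}/(200A)$ and $c=(400A)^{-2}$. As $M=L/(2n)$, condition (4) gives $s_{\max}/M\le x$. Each noise correlation has law $\mathcal{CN}(0,\sigma^2/L)$, so

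$$\Pr\{\beta>x\}\le Ne^{-Lx^2/\sigma^2}\le Ne^{-cEL\,\mathrm{SNR}}.$$

If $\beta\le x$, then $100A\nu\le\sqrt E\,s_{\min}$. The deterministic argument applies and yields (2). □

## Appendix B. Proof of Theorem 2

The centroid is at the origin, and spacing gives $D\ge c\sqrt L$. Terms written $o(1)$ tend to zero as $L\to\infty$, uniformly over the arrays considered. Define the vector-valued difference pattern and an annulus by

$$Q(\xi)=\sum_l\frac{x_l}{D}e^{jx_l\cdot\xi},\qquad W=\{\xi:1.4\le|\xi|\le1.5\}.$$

Note that $Q(0)=0$ and $|Q|\le L$.

The first lemma shows that the contributions of exposed antennas cannot cancel throughout $W$. It is a planar relative of the lower bounds for one-sided exponential sums in [10].

**Lemma 3.** *There are absolute constants $\rho,c_0>0$ such that every spaced array with $L$ sufficiently large has $\max_W|Q|\ge c_0\sqrt m$.*

**Proof.** Choose a Schwartz function $\psi_2\ge0$ with $\psi_2(0)=1$ and spectrum in $[-0.1,0.1]$. Let $C_2\ge1$ bound $\sum_{z\in Y}(1+|z_1|)^{-2}\psi_2(z_2)$ over all spaced sets $Y\subset\mathbb R^2$.

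There is a Schwartz function $\psi_1$ with spectrum in $[1.42,1.47]$ such that

$$|\psi_1(x)-e^{-x}|\le\frac{1}{4C_2(1+x)^2}\qquad(x\ge0).\tag{B.1}$$

Indeed, the functions $(1+x)^2\psi_1(x)$ with this spectral restriction are dense in $C_0[0,\infty)$. To see this, let a finite measure $\lambda$ annihilate them. The Fourier transform of $(1+x)^2\lambda$ then vanishes on an interval. It is also the distributional boundary value of a function holomorphic in a half-plane, so it vanishes identically [11, Sec. 3.1]. Thus $\lambda=0$, and density follows from the Hahn–Banach theorem.

Put $\psi(z)=\psi_1(z_1)\psi_2(z_2)$, whose spectrum lies in $W$. Choose $\gamma>0$ with $\operatorname{Re}\psi_1>0$ on $[-\gamma,0]$. Choose $T$ such that $\sum_{z\in Y,\,|z|>T}|\psi(z)|\le1/4$ for all spaced sets $Y$. Set $\rho=T^2/(2\gamma)$.

Suppose a spaced set $Y$ contains $0$ and avoids the open disc of radius $\rho$ centred at $(-\rho,0)$. Its points satisfy $z_1\ge-|z|^2/(2\rho)$. Those with $z_1<0$ and $|z|\le T$ therefore have $\operatorname{Re}\psi(z)\ge0$. By (B.1), those with $z_1\ge0$ contribute real part at least $3/4$ in total. Hence

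$$\operatorname{Re}\sum_{z\in Y}\psi(z)\ge1/2.\tag{B.2}$$

For each of the $m$ exposed antennas $x_i$ with $|x_i|\ge D/4$, translate and rotate $\psi$ so that (B.2) applies with $x_i$ as the origin. Write the resulting function as $\psi^{(i)}(x)=\int_W\varphi_i(\xi)e^{jx\cdot\xi}\,d\xi$. Then

$$\int_W\varphi_iQ=\sum_l\frac{x_l}D\psi^{(i)}(x_l)=\frac{x_i}D\sum_l\psi^{(i)}(x_l)+O(1/D).$$

This vector has norm at least $1/10$ for large $L$.

By Plancherel's theorem and the rapid decay of $\psi$,

$$\Big|\int\varphi_i\bar\varphi_{i'}\Big|\le C(1+|x_i-x_{i'}|)^{-3}.$$

Since the array is spaced, this Gram matrix has bounded absolute row sums, and so bounded operator norm. Therefore

$$\frac m{100}\le\sum_i\Big|\int_W\varphi_iQ\Big|^2\le C\int_W|Q|^2\le C\max_W|Q|^2.\qquad\square$$

**Lemma 4.** *If $D\ge1$ and $B(\theta)=\langle\mathbf a(u(\theta)),\mathbf f\rangle$, then $|B'(\theta)|\le5D\|\mathbf f\|_*+Ce^{-D}\|\mathbf f\|_\infty$.*

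**Proof.** On $|\operatorname{Im}\theta|\le1$, the analytic continuation of $B$ is bounded by $e^{D\sinh1}\|\mathbf f\|_\infty$. Its $k$th Fourier coefficient is thus at most $e^{1.2D-|k|}\|\mathbf f\|_\infty$ in modulus. Truncate the series at degree $\lceil4D\rceil\le5D$. The tail and its derivative are $O(De^{-2.8D}\|\mathbf f\|_\infty)$. Bernstein's inequality for trigonometric polynomials, applied to the truncation, gives the claim. □

**Proof of Theorem 2.** Normalize $s_{\max}=1$. Put $c=\min(1,c_0)/1000$ and $\eta=c\sqrt m\le\sqrt L$.

*Choice of the scene.* Let $J=\lceil2\log_2L\rceil$. Consider the maxima of $|Q|$ on the closed $i/(10J)$-neighbourhoods of $W$, for $0\le i\le J$. They lie in $[c_0,L]$, so for large $L$ they cannot double at every step. Hence there is $\xi_0$ with $1.3\le|\xi_0|\le1.6$ such that

$$Q_0:=|Q(\xi_0)|\ge c_0\sqrt m,\qquad|Q(\xi)|\le2Q_0\ \text{ for }|\xi-\xi_0|\le\frac1{10J}.\tag{B.3}$$

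Write $\xi_0=u_2-u_1$ with unit vectors $u_1,u_2$. Since $|u_1\cdot u_2|\le0.28$,

$$|u_1^\perp\cdot Q(\xi_0)|^2+|u_2^\perp\cdot Q(\xi_0)|^2\ge0.72\,Q_0^2.$$

After replacing $(u_1,u_2)$ by $(-u_2,-u_1)$ if necessary, $|u_1^\perp\cdot Q(\xi_0)|\ge0.6Q_0$.

Take $s_1=1$, and choose $s_2$ of modulus $1/40$ so that $-js_2\,u_1^\perp\cdot Q(\xi_0)$ is real and positive. Allow a third source at $u_3=-u_1$ with $0\le|s_3|\le\eta/L$. It is at least $1.2$ from both others.

Let $v=u(\hat\theta)$ be the first selection and $t=u_1-v$. Comparison with the grid direction nearest to $u_1$ gives $|K(t)|\ge0.95-o(1)>0.9$. Thus $|t|<1$, so $|v-u_2|>0.3$ and $|v-u_3|>1$. It remains to prove (6).

*Consequences of a small error.* Suppose that $\mathbf f=\hat s\,\mathbf a(v)-\mathbf a(u_1)$ has $\|\mathbf f\|_*\le\eta/L$. Testing against $\mathbf a(v)$ and $\mathbf a(u_1)$ gives

$$|\hat s-K(t)|\le\eta/L,\qquad|\hat s\overline{K(t)}-1|\le\eta/L.$$

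Hence $1-|K(t)|\le2\eta/L$ and $\|\mathbf f\|_\infty\le3$. With $\omega=K(t)/|K(t)|$ and $\zeta_l=\bar\omega e^{jx_l\cdot t}$, we have

$$\sum_l|\zeta_l-1|^2=2L(1-|K(t)|)\le4\eta.\tag{B.4}$$

Since $|\zeta_l^k-1|\le k|\zeta_l-1|$, it follows that $|K(kt)|\ge1-2k^2\eta/L$ for every positive integer $k$. If $t\ne0$, take $k=\lceil1/|t|\rceil$. Then $1\le|kt|\le2$, and the hypothesis $\mu(1)\le0.9$ forces $k^2\ge L/(20\eta)$. In all cases,

$$|t|\le9L^{-1/4}.$$

Now put

$$F(k)=\bar\omega^kQ(\xi_0+kt)=\sum_l\frac{x_l}De^{jx_l\cdot\xi_0}\zeta_l^k.$$

For $|\zeta|=1$ we have $|\zeta^k-1-k(\zeta-1)|\le k^2|\zeta-1|^2/2$. By (B.4),

$$|F(k)-F(0)-k(F(1)-F(0))|\le2k^2\eta.$$

For large $L$, $30|t|\le1/(10J)$, so (B.3) gives $|F(30)|\le2Q_0$. Taking $k=30$ yields

$$|F(1)-F(0)|\le0.1\,Q_0+60\eta.\tag{B.5}$$

*The selection cannot be a maximum.* Let $V(\theta)=\langle\mathbf a(u(\theta)),\mathbf y\rangle$. A term $\mathbf a(u)$ in $\mathbf y$ contributes $-j(D/L)\,v^\perp\cdot Q(u-v)$ to $V'(\hat\theta)$, and this vanishes for $u=v$. Substitute $\mathbf a(u_1)=\hat s\,\mathbf a(v)-\mathbf f$, apply Lemma 4 to $\mathbf f$, and use $|Q|\le L$ for the third source. The result is

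$$\Big|\frac LDV'(\hat\theta)+js_2\,\omega\,v^\perp\cdot F(1)\Big|\le6\eta+o(1).\tag{B.6}$$

We also have $|V(\hat\theta)-\omega|\le1/40+3\eta/L\le0.03$. Hence $\omega'=V(\hat\theta)/|V(\hat\theta)|$ satisfies $|\omega'-\omega|\le0.06$.

Put $H(\theta)=\operatorname{Re}(\overline{\omega'}V(\theta))$. By (B.5), (B.6), the choice of $s_2$ and the identity $|v^\perp-u_1^\perp|=|t|$,

$$\begin{aligned}\frac LDH'(\hat\theta)&\ge\frac{(0.6-0.06-|t|-0.1)Q_0-60\eta}{40}-6\eta-o(1)\\&\ge0.01\,Q_0-8\eta-o(1)\ \ge\ 0.002\,c_0-o(1).\end{aligned}\tag{B.7}$$

However, $H\le|V|$ with equality at $\hat\theta$, so $\hat\theta$ maximizes $H$ on the grid. If $N=\infty$, then $H'(\hat\theta)=0$. Otherwise $H(\hat\theta+2\pi/N)\le H(\hat\theta)$ and $|H''|\le3D^2$, which give

$$\frac LDH'(\hat\theta)\le\frac{3\pi DL}N\le\frac{3\pi}L.$$

Both cases contradict (B.7) for large $L$. This proves (6). □
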